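# Vertex Cover with Hard Capacities without Iterative Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unweighted Vertex Cover problem with Hard Capacities (VCHC), in which each vertex has a limited number of copies and each copy can cover a limited number of incident edges. Cheung, Goemans and Wong (SODA 2014) approximated it within $1+2/\sqrt3$ on multigraphs, and within $2f$ on hypergraphs whose edges have size at most $f$. Kao and Wong (SODA 2017) independently lowered the ratio to $f$ for every $f\ge2$, using iterative rounding.

We give a short, self-contained proof of the ratio $f$ for $f\ge 2$, and hence of both earlier bounds, with no iteration. The algorithm solves the natural relaxation, finds one extreme point of a second linear program, and rounds up. With one more constraint, the same argument yields the known $f$-approximation for unweighted partial VCHC.

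## 1 Introduction

An *$f$-hypergraph* is a hypergraph whose edges have at most $f$ vertices. Repeated edges are allowed, so a multigraph is a 2-hypergraph. The classical $f$-approximation for vertex cover solves the LP relaxation and selects the vertices of value at least $1/f$. Assuming the Unique Games Conjecture, any smaller constant ratio is NP-hard to achieve [6].

Under hard capacities, the vertices of value at least $1/f$ still meet every edge, but they may lack the capacity to cover them all. Some vertices of small value must then be selected too, and these cannot pay for themselves. We show that, when all vertices have weight 1, a single auxiliary linear program chooses them with no loss in the ratio.

### 1.1 Prior Work

Chuzhoy and Naor [2] introduced VCHC. They showed that the weighted problem is as hard as set cover, and gave a 3-approximation for unweighted simple graphs. Gandhi et al. [4] improved this ratio to 2. Saha and Khuller [7] then obtained a constant ratio for multigraphs and the ratio $O(f)$ for $f$-hypergraphs.

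Cheung, Goemans and Wong [1] achieved $1+2/\sqrt3<2.155$ and $2f$ respectively. They round up the large vertices and select among the small ones with a covering LP. Their bound for multigraphs uses a modified LP solution, a matching extracted from a determinant, and a random threshold with a specially designed distribution. Hypergraphs are analyzed separately.

The ratio $f$ is due to Kao [5] and Wong [9]. Both algorithms repeatedly solve an LP, commit certain edges to vertices, lower the capacities, and impose lower bounds that protect these commitments in later rounds. Kao's analysis rests on a separation lemma for extreme points. Wong's, the simplest previous proof that we know, maintains invariants under three kinds of update and then counts tight constraints in five families. Wong also gives a variant with a smaller LP and an easier count. That variant moves gradually towards each new optimum, and rebuilds the LP whenever one of three events occurs.

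In partial VCHC, up to $\ell$ edges may remain uncovered. The ratio $(2f+2)(1+\epsilon)$ of [1] was improved to $f$ by Shiau, Kao, Lin and Lee [8]. Dabas, Khuller and Rivkin [3] have extended iterative rounding to several coverage requirements.

### 1.2 Our Contributions and Approach

The following ratios are known, and our contribution is a simpler algorithm and proof. For every integer $f\ge2$, we obtain:

- A deterministic $f$-approximation for unweighted VCHC on $f$-hypergraphs, relative to the natural LP (Theorem 3.2). This implies the bounds $1+2/\sqrt3$ and $2f$ of [1].
- A deterministic $f$-approximation for unweighted partial VCHC on $f$-hypergraphs (Theorem 4.1).

The proofs use only polynomial-time linear programming and integral maximum flows.

We split the LP value of each vertex into a *base*, which is the part up to $1/f$, and an *excess*. The bases of the small vertices are then allowed to vary in $[0,1/f]$. Whatever part of an edge the bases leave uncovered is shared among its large vertices, in the proportions in which their excesses originally covered it. Since $f$ bases can never cover more than a whole edge, this remainder is never negative. Consequently, *a large vertex stays large however the small vertices move*. The second LP therefore only has to enforce the limits on the number of copies. At an extreme point, each vertex strictly between $0$ and $1/f$ can be charged to its own vertex at such a limit. That vertex is already integral, so it can afford the charge.

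Several ingredients are borrowed. The two-step scheme, the proportional rescaling of small vertices, and the use of fixed shares within a hyperedge come from [1]. Charging to vertices that use all their copies appears in [5, 9], and our final count is the one in [9]. The closest construction is the program LP3 in Section 4 of [9], which also confines small vertices to $[0,1/f]$ and includes the large vertices in its objective. The new ingredient is the split into base and excess, with the shares it determines. It makes one linear formula valid over the entire range of the small vertices, so there are no committed edges, stopping events or invariants between rounds.

**Organization.** Section 2 gives the problem and its relaxation. Section 3 contains the algorithm and its complete analysis. Section 4 treats partial covers, and Section 5 concludes.

## 2 Problem Statement

Let $f\ge2$ be an integer; a hypergraph with only singleton edges is treated as a 2-hypergraph. An instance $(V,E,k,m)$ consists of an $f$-hypergraph $(V,E)$ and nonnegative integers $k_v,m_v$ for $v\in V$. A solution selects $x_v\in\{0,\dots,m_v\}$ copies of each vertex $v$. It also assigns every edge to one of its vertices, so that $v$ receives at most $k_vx_v$ edges. The cost to be minimized is $\sum_v x_v$. We assume that a solution exists.

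Let $\delta(v)$ be the set of edges containing $v$. The natural relaxation, LP 2.1, is

$$
\begin{aligned}
\min\quad &\sum_{v\in V}x_v\\
\text{s.t.}\quad &\sum_{v\in e}y(e,v)=1 &&\forall e\in E &&\text{(2.1a)}\\
&0\le y(e,v)\le x_v &&\forall e\in E,\ v\in e &&\text{(2.1b)}\\
&\sum_{e\in\delta(v)}y(e,v)\le k_vx_v &&\forall v\in V &&\text{(2.1c)}\\
&0\le x_v\le m_v &&\forall v\in V. &&\text{(2.1d)}
\end{aligned}
$$

As observed in [2], a fractional assignment suffices once the numbers of copies are integral. We state this in a form that also applies to partial covers.

**Lemma 2.1.** *Let $x'\in\mathbb Z_{\ge0}^V$ and $y\ge0$ satisfy $\sum_{v\in e}y(e,v)\le1$ for all $e$, and $\sum_{e\in\delta(v)}y(e,v)\le k_vx'_v$ for all $v$. Then in polynomial time one can assign at least $\sum_{e}\sum_{v\in e}y(e,v)$ edges to incident vertices, with each $v$ receiving at most $k_vx'_v$.*

*Proof.* Join a source to each $e\in E$, and each $e$ to its vertices, by arcs of capacity 1. Join each $v$ to a sink by an arc of capacity $k_vx'_v$. Then $y$ defines a feasible flow, and an integral maximum flow gives the assignment. $\square$

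## 3 An $f$-Approximation to VCHC on $f$-Hypergraphs

### 3.1 The Algorithm

The algorithm ALG has four steps.

**Step 1.** Compute an optimal solution $(x^*,y^*)$ of LP 2.1. Vertices with $x^*_v=0$ cover nothing, so delete them from $V$ and from the edges. Every remaining vertex has $m_v\ge1$ and, by optimality, $k_v\ge1$. Let

$$U=\{v: x^*_v\ge 1/f\},\qquad W=V\setminus U,\qquad p(e,v)=y^*(e,v)/x^*_v .$$

Constraints (2.1a)–(2.1c) become

$$\sum_{v\in e}p(e,v)\,x^*_v=1,\qquad 0\le p(e,v)\le1,\qquad \sum_{e\in\delta(v)}p(e,v)\le k_v. \tag{3.1}$$

In particular, every edge meets $U$.

**Step 2.** The bases range over the box

$$B=\{z\in[0,1/f]^V:\ z_u=1/f\text{ for all }u\in U\}.$$

It contains the initial bases $z^0_v=\min\{x^*_v,1/f\}$. The part of $e$ left uncovered by bases $z$ is

$$r_e(z)=1-\sum_{v\in e}p(e,v)\,z_v .$$

By (3.1), we have $r_e(z^0)=\sum_{v\in e}p(e,v)(x^*_v-z^0_v)$. The terms of this sum are nonnegative, and they vanish for $v\in W$. Let $\gamma(e,v)$ be the term of $v$ divided by the sum. If the sum is zero, let $\gamma(e,\cdot)$ be 1 at one vertex of $e\cap U$ and 0 elsewhere. In both cases $\gamma(e,\cdot)$ is nonnegative, sums to 1, vanishes on $W$, and satisfies

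$$\gamma(e,v)\,r_e(z^0)=p(e,v)\,(x^*_v-z^0_v). \tag{3.2}$$

**Step 3.** Give each vertex its base, plus enough to carry its shares of the remainders:

$$x_v(z)=z_v+\frac1{k_v}\sum_{e\in\delta(v)}\gamma(e,v)\,r_e(z).$$

This is an affine function of $z$. Compute an optimal extreme point $z^*$ of the following linear program, LP 3.3:

$$\min\Big\{\sum_{v\in V}x_v(z)\ :\ z\in B,\ \ x_v(z)\le m_v\ \ \forall v\in V\Big\}. \tag{3.3}$$

**Step 4.** Select $x'_v=\lceil x_v(z^*)\rceil$ copies of each $v$, and assign the edges by Lemma 2.1.

### 3.2 Feasibility of ALG

We first check that Step 3 can be carried out and does not increase the fractional cost.

**Lemma 3.1.** *LP 3.3 is feasible, and its optimum is at most $\sum_v x^*_v$.*

*Proof.* The point $z^0$ lies in $B$. By (3.2) and (3.1), for every $v$,

$$x_v(z^0)=z^0_v+\frac{x^*_v-z^0_v}{k_v}\sum_{e\in\delta(v)}p(e,v)\le x^*_v\le m_v. \qquad\square$$

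Since $B$ is bounded, an optimal extreme point exists. Both linear programs have polynomial encoding length, so ALG runs in polynomial time.

The key observation is that an edge has at most $f$ vertices, and each has $p(e,v)z_v\le 1/f$. Hence

$$r_e(z)\ge0\qquad\text{for all } e\in E \text{ and all } z\in B. \tag{3.4}$$

**Theorem 3.1.** *The output of ALG is a solution to VCHC.*

*Proof.* Put $y(e,v)=p(e,v)z^*_v+\gamma(e,v)r_e(z^*)$, which is nonnegative by (3.4). Since $\gamma(e,\cdot)$ sums to 1, the definition of $r_e$ gives $\sum_{v\in e}y(e,v)=1$. By (3.1),

$$\sum_{e\in\delta(v)}y(e,v)\le k_vz^*_v+\sum_{e\in\delta(v)}\gamma(e,v)\,r_e(z^*)=k_v\,x_v(z^*)\le k_vx'_v .$$

Thus Lemma 2.1 assigns all the edges. Finally, $0\le x'_v\le m_v$, because $0\le x_v(z^*)\le m_v$ and $m_v$ is an integer. $\square$

### 3.3 Approximation Guarantee for ALG

**Theorem 3.2.** *Let $f\ge2$. On every feasible unweighted VCHC instance on an $f$-hypergraph, ALG returns a solution of cost at most $f$ times the optimum of LP 2.1. In particular, it is a 2-approximation on multigraphs.*

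*Proof.* Write $\hat x_v=x_v(z^*)$, and consider the disjoint sets

$$F=\{v: 0<\hat x_v<1/f\},\qquad S=\{v:\hat x_v=m_v\}.$$

For $u\in U$, (3.4) gives $\hat x_u\ge z^*_u=1/f$. For $w\in W$ we have $\hat x_w=z^*_w$, since $\gamma$ vanishes on $W$. Therefore $F\subseteq W$, and $0<z^*_w<1/f$ for all $w\in F$.

We claim that $|F|\le|S|$. Otherwise there is a nonzero direction $d$, supported on $F$, along which all $|S|$ affine functions $x_v(\cdot)$ with $v\in S$ are constant. Then $z^*\pm\epsilon d$ are both feasible for LP 3.3 when $\epsilon>0$ is small. This is impossible at an extreme point.

Now we bound the rounded values.

- If $v\in F$, then $x'_v=1<f\hat x_v+1$.
- If $v\in S$, then $x'_v=m_v\le f\hat x_v-1$, since $m_v\ge1$ and $f\ge2$.
- For every other $v$, either $\hat x_v=0$ or $\hat x_v\ge1/f$, so $x'_v\le f\hat x_v$. (When $\hat x_v>1$, use $\lceil\hat x_v\rceil\le2\hat x_v$.)

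Summing and applying Lemma 3.1, we obtain

$$\sum_v x'_v\le f\sum_v\hat x_v+|F|-|S|\le f\sum_v x^*_v. \qquad\square$$

## 4 An $f$-Approximation to Partial VCHC

An instance of partial VCHC also specifies an integer $\ell\ge0$, and up to $\ell$ edges may be left unassigned. Its relaxation is LP 2.1 with new variables $s_e\ge0$, and with (2.1a) replaced by

$$s_e+\sum_{v\in e}y(e,v)=1\quad\forall e\in E,\qquad\qquad \sum_{e\in E}s_e\le\ell .$$

As in the reduction of [1], the uncovered part $s_e$ behaves like an extra vertex of $e$. We treat all of it as excess. Each edge then still has at most $f$ bases, so $f$ need not be increased.

**Theorem 4.1.** *For every integer $f\ge2$, there is a deterministic polynomial-time $f$-approximation for feasible unweighted partial VCHC instances on $f$-hypergraphs.*

*Proof.* Take an optimal solution $(x^*,y^*,s^*)$ of the relaxation. Delete the vertices of value zero, keeping any edges that become empty, and define $U,W,p,B,z^0,r_e$ as before. The two inequalities of (3.1) still hold, and so does (3.4). We now have

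$$r_e(z^0)=s^*_e+\sum_{v\in e}p(e,v)(x^*_v-z^0_v).$$

Let $\sigma_e$ and $\gamma(e,v)$ be the corresponding terms divided by the sum. If the sum is zero, take $\sigma_e=1$ and $\gamma(e,\cdot)=0$. These numbers are nonnegative, $\gamma$ vanishes on $W$, (3.2) holds, and

$$\sigma_e+\sum_{v\in e}\gamma(e,v)=1,\qquad \sigma_e\,r_e(z^0)=s^*_e .$$

Run Steps 3 and 4 with the constraint $\sum_e\sigma_er_e(z)\le\ell$ added to LP 3.3. The point $z^0$ satisfies this constraint, so Lemma 3.1 is unchanged.

The assignment $y$ in the proof of Theorem 3.1 is still nonnegative and respects the capacities. It covers a fraction $1-\sigma_er_e(z^*)\le1$ of each edge $e$, and hence at least $|E|-\ell$ in total. By Lemma 2.1, the output is feasible.

In the proof of Theorem 3.2, the direction $d$ must keep one more affine function constant, so the count becomes $|F|\le|S|+1$. The three bounds on $x'_v$ are unchanged, and the first is strict. Whether or not $F$ is empty, they give

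$$\sum_v x'_v<f\sum_v x^*_v+1\le f\cdot\mathrm{opt}+1,$$

where $\mathrm{opt}$ is the integral optimum. Both $\sum_v x'_v$ and $f\cdot\mathrm{opt}$ are integers, so $\sum_vx'_v\le f\cdot\mathrm{opt}$. $\square$

## 5 Conclusion

For $f\ge2$, two linear programs and one maximum flow approximate unweighted VCHC and its partial version within $f$. The constraint $y(e,v)\le x_v$, whose tightness at large vertices triggers the edge commitments in [5, 9], is used here only to obtain $p\le1$ and never has to be maintained. It would be interesting to reach the ratio $f$ by a combinatorial algorithm that does not solve LP 2.1.
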